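\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Flatness and curvature of location-scatter-shape models under the Wasserstein metric}
\author{Claude}
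\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-dimensional location-scale-shape models, such as the generalized extreme value family, are known to be flat under the Wasserstein metric. We extend this to a necessary and sufficient condition for flatness in any dimension, for any linear space of scatter matrices and any number of shape parameters. Under support and regularity conditions, a model is flat exactly when its scatter matrices commute and its manifold of shapes is locally a product of unit spheres, one for each margin. In particular, a multivariate model with freely varying location-scale-shape margins is flat if and only if its copula is constant. A dependence parameter forces the supremum of the sectional curvature times the total variance to be at least $3$, and this constant is sharp.

\textbf{Keywords:} Wasserstein information matrix, sectional curvature, location-scatter-shape model, copula
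\end{abstract}

\section{Introduction}

The $L^2$-Wasserstein distance comes from a formal Riemannian metric on the space of probability distributions \cite{Otto}. On a parametric model this metric is represented by the Wasserstein information matrix of Li and Zhao \cite{LZ}. A basic question about a model is whether it is flat, that is, whether this matrix becomes the identity in suitable local coordinates.

Fukushi, Nakanishi-Ohno and Matsuda \cite{FNM} proved flatness for a class of three-parameter models on the line, which they named location-scale-shape models. The class contains the generalized extreme value and generalized Pareto families. They left the multivariate case open, and noted that even the choice of a multivariate class is unclear.

Several results bear on that case. The Wasserstein space over $\R^d$ is the product of $\R^d$ and a cone \cite{TY}, and the two-dimensional cone spanned by a geodesic is flat \cite{WW}. For two distributions with the same copula, the squared distance is the sum of the squared distances between the margins \cite{CRT}. Flat models can therefore be built by joining flat margins with a fixed copula. In the other direction, Otto \cite{Otto} and Lott \cite{Lott} computed the curvature of the whole space, and Takatsu \cite{Takatsu} that of the Gaussian model, which is not flat for $d\ge2$. Amari and Matsuda \cite{AM} found the score functions of elliptical models and showed that shape is orthogonal to affine deformation there. These results do not decide whether a general model is flat. The embedding curvature of a model could cancel the curvature of the ambient space, and for $d\ge 2$ the information matrix is rarely explicit.

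In this paper, we consider models on $\R^d$ that are invariant under translations and under the positive definite elements of a linear space of symmetric matrices. We call them location-scatter-shape models and identify three sources of curvature. Noncommuting scatter matrices give positive curvature at every point. A dependence parameter gives positive curvature of a definite size. A shape parameter shared by two margins gives negative curvature. Together these yield a characterization of the flat models (Theorem \ref{thm_flat}), of which the flatness theorem of \cite{FNM} is the case of one dimension and one shape parameter. The necessity part assumes convex supports and, only when shapes are shared, an integrability condition. For models with freely varying location-scale-shape margins, it shows that the fixed-copula construction is the only flat one (Corollary \ref{cor_copula}).

The proofs do not require solving for the score functions. We follow Jacobi fields to the limit in which one scale dominates the others, where only one margin is visible. This limit is an infinitesimal form of the one used by Carlier, Galichon and Santambrogio \cite{CGS} to obtain the Knothe--Rosenblatt map from optimal transport.

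Section \ref{sec_pre} recalls the information matrix and the one-dimensional result. Section \ref{sec_models} defines location-scatter-shape models and gives a variational formula for their information matrix. Section \ref{sec_geom} contains the curvature theorems, the characterization of flatness and a remark on displacement interpolation. Section \ref{sec_disc} discusses what remains open, and two technical proofs are placed in the Appendix.

\section{Preliminaries}\label{sec_pre}

\subsection{Wasserstein information matrix}

We use the weak form of the definitions in \cite{LZ}, which allows the support to move; compare \cite[Chapter 8]{AGS}. Let $\cP_2(\R^d)$ be the set of probability measures with finite second moment, and let $\cD$ be the space of smooth functions on $\R^d$ with bounded second derivatives. For $P\in\cP_2(\R^d)$, we write $L^2(P)$ for the space of square integrable vector fields, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put
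\[
\cG_P=\overline{\{\nabla\phi\mid\phi\in\cD\}}\subset L^2(P),\qquad \cN_P=\cG_P^\perp .
\]
If $d=1$, then $\cG_P=L^2(P)$, because every function in $C_c^\infty(\R)$ has a primitive in $\cD$.

Let $\cS=\{P_\theta\mid\theta\in\Theta\}\subset\cP_2(\R^d)$ be a family of distributions with densities, parametrized injectively by a finite-dimensional manifold $\Theta$. Suppose that $\theta\mapsto\E_\theta[\phi(X)]$ is $C^1$ for every $\phi\in\cD$. A \emph{velocity} of $a\in T_\theta\Theta$ is a field $u\in L^2(P_\theta)$ such that
\begin{equation}\label{eq_vel}
\partial_a\E_\theta[\phi(X)]=\langle\nabla\phi,u\rangle\qquad(\phi\in\cD).
\end{equation}
If velocities exist, they form an affine space $v_a+\cN_{P_\theta}$ with a unique $v_a\in\cG_{P_\theta}$. The field $v_a$ is the gradient of the Wasserstein score function in the direction $a$. The Wasserstein information matrix is the matrix of the form $g_W(a,a')=\langle v_a,v_{a'}\rangle$. Thus
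\begin{equation}\label{eq_min}
g_W(a,a)=\min\{\|u\|^2\mid u\text{ is a velocity of }a\}.
\end{equation}
We call $\cS$ \emph{regular} if the above assumptions hold, every tangent vector has a velocity, and $g_W$ is a smooth Riemannian metric. We call $\cS$ \emph{flat} if it is regular and the curvature of $g_W$ vanishes.

Two consequences of the chain rule will be used repeatedly.
\begin{itemize}
\item[(V1)] If $P_\theta$ is the law of $X_\theta$ and $\theta\mapsto X_\theta$ is $C^1$ in mean square, then $x\mapsto\E[\partial_aX_\theta\mid X_\theta=x]$ is a velocity of $a$.
\item[(V2)] Let $\Psi(x)=\mu+Mx$ be invertible. A field $u$ is a velocity of a curve of distributions if and only if $Mu\circ\Psi^{-1}$ is a velocity of its image under $\Psi$.
\end{itemize}

\subsection{Location-scale-shape model}\label{sec_lss}

Put $q(z,\xi)=(e^{\xi z}-1)/\xi$, with $q(z,0)=z$. Let $\Xi\subset\R$ be an open set containing $0$, and let $f$ be a density on $\R$ whose moment generating function is finite on $2\Xi$. The location-scale-shape model $\cS_f$ of \cite{FNM} consists of the laws of
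\[
X_\theta=\mu+\sigma q(Z,\xi),\qquad Z\sim f,\quad \theta=(\mu,\sigma,\xi)\in\R\times\R_{>0}\times\Xi .
\]
This model is regular. Indeed, $X_\theta$ is an increasing analytic function of $Z$, so its law determines that function and hence $\theta$. The map $\theta\mapsto X_\theta$ is smooth in mean square, so (V1) gives $g_W(a,a)=\E[(\partial_aX_\theta)^2]$. This form is positive definite because $1$, $q$ and $\partial_\xi q$ are linearly independent analytic functions of $z$.

In terms of the mean $\alpha$ and the standard deviation $\beta$, it is shown in \cite[Proposition 3 and Theorem 3]{FNM} that
\begin{equation}\label{eq_fnm}
g_W=\dd\alpha^2+\dd\beta^2+\beta^2\psi_f(\xi)\,\dd\xi^2
\end{equation}
for a function $\psi_f$, and that $\cS_f$ is flat.

\section{Location-scatter-shape models}\label{sec_models}

In several dimensions, a scale parameter may be a scalar, a diagonal matrix, a full matrix or something in between. The following definition covers all these choices and does not restrict how the other parameters enter.

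\begin{defi}[location-scatter-shape model]
Let $\cA$ be a linear space of symmetric $d\times d$ matrices containing the identity $I$, and let $\cA_+$ be the set of its positive definite elements. A regular model $\cS$ is a \emph{location-scatter-shape model with scatter space $\cA$} if there is a smooth map
\[
\R^d\times\cA_+\times\Theta\to\Theta,\qquad(\mu,A,\theta)\mapsto(\mu,A)\cdot\theta,
\]
which is a diffeomorphism of $\Theta$ for each $(\mu,A)$, such that $P_{(\mu,A)\cdot\theta}$ is the law of $\mu+AX$ when $X\sim P_\theta$.
\end{defi}

We call $\cA$ commutative if its elements commute. In that case $\R^d$ is the orthogonal sum of the joint eigenspaces $E_1,\dots,E_m$ of $\cA$. We write $x_i$ for the component in $E_i$ of a vector $x$, and call the law of $X_i$ the $i$th \emph{margin}. Scalar matrices give $m=1$, and diagonal matrices give $m=d$ with the usual margins.

For the necessary conditions we use the following assumption on supports.
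\begin{itemize}
\item[(S)] Each $P_\theta$ has a density that is positive and continuous on a convex open set and zero elsewhere. If $\cA$ is commutative and $1<\dim E_i<d$, the $i$th margin has a positive continuous density on all of $E_i$.
\end{itemize}
The convex set may depend on $\theta$. The second sentence imposes nothing for scalar, diagonal or full scatter.

\begin{ex}[Affine deformation models]
Let $\cA$ consist of all symmetric matrices. Every regular model on which the affine group acts smoothly, by transforming the sample, has scatter space $\cA$. This covers the Gaussian model and, whenever they are regular, the affine deformation models of \cite{AM} and their extensions by skewness or tail parameters.
\end{ex}

\begin{ex}[Copula models]\label{ex_copula}
Let $(f_i,\Xi_i)$, $i=1,\dots,d$, be as in Section \ref{sec_lss}. Let $U$ be a connected open subset of $\Xi_1\times\dots\times\Xi_d\times\R^\ell$, where $\ell\ge0$. For $(\xi,\lambda)\in U$, let $f_{\xi,\lambda}$ be a density with margins $f_1,\dots,f_d$ that is positive and continuous on a product of open intervals and zero elsewhere. Consider the laws of
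\begin{equation}\label{eq_copula}
X_i=\mu_i+\sigma_iq(Z_i,\xi_i)\quad(i=1,\dots,d),\qquad Z\sim f_{\xi,\lambda},
\end{equation}
where $\mu\in\R^d$ and $\sigma\in\R^d_{>0}$, and assume that the parameters are identifiable. The $i$th margin belongs to $\cS_{f_i}$, and the copula of $X$ is that of $Z$. If this model is regular, it is a location-scatter-shape model with diagonal scatter, and it satisfies (S). The choice
\[
\Pr(Z\le z)=\exp\Bigl(-\Bigl(\sum_ie^{-z_i/\lambda}\Bigr)^{\lambda}\Bigr),\qquad0<\lambda<1,\quad d\ge2,
\]
gives the logistic model of multivariate extreme value theory.
\end{ex}

When $\cA$ is commutative, the shape can be separated from the other parameters by standardization. Define
\[
\alpha=\E_\theta[X],\qquad\beta_i=\bigl(\E_\theta[|X_i-\alpha_i|^2]\bigr)^{1/2},\qquad
\Xi=\{\theta\mid\alpha=0,\ \beta=\one\},
\]
where $\one=(1,\dots,1)\in\R^m$. Note that $|\beta|^2=\tr\Sigma$, where $\Sigma$ is the covariance matrix. Let $D_\beta$ be the matrix that acts on $E_i$ as multiplication by $\beta_i$.

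\begin{prop}\label{prop_coord}
Let $\cA$ be commutative. Then $\Xi$ is a submanifold of $\Theta$. Sending $(\alpha,\beta,\eta)$ to the parameter of the law of $\alpha+D_\beta X$, $X\sim P_\eta$, defines a diffeomorphism $\R^d\times\R_{>0}^m\times\Xi\to\Theta$.
\end{prop}

We call $\Xi$ the \emph{shape manifold}. For $\cS_f$ it is parametrized by $\xi$, in agreement with the earlier notation.

Let $\cG_P^i\subset\cG_P$ be the closure of the set of gradients of those $\phi\in\cD$ that depend only on $x_i$. These subspaces are mutually orthogonal. Condition (S) enters only through the next lemma.

\begin{lem}\label{lem_support}
Assume \textup{(S)} and let $P\in\cS$.
\begin{itemize}
\item[(a)] A linear field $x\mapsto Mx$ belongs to $\cG_P$ only if $M$ is symmetric.
\item[(b)] If $\cA$ is commutative, every field in $\cG_P$ with values in $E_i$ belongs to $\cG_P^i$.
\end{itemize}
\end{lem}

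Proposition \ref{prop_coord} and Lemma \ref{lem_support} are proved in the Appendix.

For $a\in T_\eta\Xi$, let $v_a^{(i)}$ be the orthogonal projection of $v_a$ onto $\cG^i_{P_\eta}$. By \eqref{eq_vel}, it is the gradient of the Wasserstein score function of the $i$th margin. Hence
\[
h_i(a,a)=\|v_a^{(i)}\|^2
\]
is the Wasserstein information of that margin. For every velocity $u$ of $a$, the component $u_i$ also has projection $v_a^{(i)}$, so
\begin{equation}\label{eq_lower}
\|u_i\|\ge\|v_a^{(i)}\|.
\end{equation}
We can now describe the information matrix. We write $e_1,\dots,e_m$ for the standard basis of $\R^m$.

\begin{thm}\label{thm_matrix}
Let $\cA$ be commutative. For $a\in T_\eta\Xi$ and $\beta\in[0,\infty)^m$, put
\begin{equation}\label{eq_N}
N_a(\beta)=\inf\Bigl\{\Bigl(\sum_i\beta_i^2\|u_i\|^2\Bigr)^{1/2}\Bigm| u\in v_a+\cN_{P_\eta}\Bigr\}.
\end{equation}
In the coordinates $(\alpha,\beta,\eta)$ we have
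\begin{equation}\label{eq_metric}
g_W=|\dd\alpha|^2+|\dd\beta|^2+G_\beta,\qquad G_\beta(a,a)=N_a(\beta)^2,
\end{equation}
where $G_\beta$ is a metric on $\Xi$. The function $N_a$ is continuous on $[0,\infty)^m$, homogeneous of degree one and nondecreasing in each variable. Under \textup{(S)},
\begin{equation}\label{eq_vertex}
N_a(e_i)=\|v_a^{(i)}\|.
\end{equation}
\end{thm}

\begin{proof}
By (V1), the $\alpha$-directions have constant velocities, and $\partial/\partial\beta_i$ has the velocity $(x_i-\alpha_i)/\beta_i$. These fields are gradients, and they are orthonormal. A change of $\eta$ leaves $\E[X]$ and $\E[|X_i-\alpha_i|^2]$ unchanged, so by \eqref{eq_vel} its velocities are orthogonal to these fields. The formula for $G_\beta$ follows from \eqref{eq_min} and (V2).

Homogeneity and monotonicity are clear. As an infimum of continuous functions, $N_a$ is upper semicontinuous. If $\beta^n\to\beta$ in $[0,\infty)^m$ and $0<c<1$, then $\beta^n\ge c\beta$ componentwise for large $n$, so $N_a(\beta^n)\ge cN_a(\beta)$. Thus $N_a$ is continuous.

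Finally, $N_a(e_i)$ is the distance from $(v_a)_i$ to the subspace $\{w_i\mid w\in\cN_{P_\eta}\}$ of the space of $E_i$-valued fields. The orthogonal complement of this subspace consists of the $E_i$-valued fields in $\cG_{P_\eta}$. By Lemma \ref{lem_support}(b) it equals $\cG_{P_\eta}^i$, which gives \eqref{eq_vertex}.
\end{proof}

The curvature will depend on how the shape directions act on the margins.

\begin{defi}
Let $\cA$ be commutative. A vector $a\in T_\eta\Xi$ \emph{moves} the $i$th margin if $v_a^{(i)}\neq0$. A nonzero vector that moves no margin is a \emph{dependence direction}. The shapes are \emph{separate} at $\eta$ if $T_\eta\Xi$ is spanned by vectors that each move at most one margin. Otherwise they are \emph{shared} at $\eta$. We also put
\[
T_i=\{a\in T_\eta\Xi\mid v_a\in\cG_{P_\eta}^i\}.
\]
\end{defi}

Thus a direction in $T_i$ has a score function that depends on $x_i$ alone. The spaces $T_1,\dots,T_m$ are mutually orthogonal. For shared shapes we need one further condition.
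\begin{itemize}
\item[(KR)] For each $i$, every $a\in T_\eta\Xi$ has a velocity $u$ with $u_i\in\cG^i_{P_\eta}$, that is, with $u_i=v_a^{(i)}$.
\end{itemize}
For diagonal scatter, (V1) shows that (KR) holds if, for each $i$, the Knothe--Rosenblatt representation of $P_\eta$ that begins with $X_i$ is $C^1$ in mean square. This representation generates $X_i$ from its quantile function and the other coordinates from conditional quantile functions. Example \ref{ex_shared} gives an instance.

\section{Intrinsic and extrinsic Wasserstein geometry of location-scatter-shape models}\label{sec_geom}

Throughout this section $\cS$ is a location-scatter-shape model and $R$ is the curvature tensor of $g_W$. We begin with the scatter directions. For $A\in\cA$, let $V_A\in T_\theta\Theta$ be the initial tangent vector of the curve
\[
\gamma_A(t)=(0,I+tA)\cdot\theta,
\]
which is defined for small $|t|$. It has $v_{V_A}(x)=Ax$, so $V_A$ is linear in $A$.

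\begin{thm}\label{thm_scatter}
For all $A,B\in\cA$ and $\theta\in\Theta$,
\begin{equation}\label{eq_otto}
g_W\bigl(R(V_B,V_A)V_A,V_B\bigr)=3\dist(ABx,\cG_{P_\theta})^2,
\end{equation}
where the distance is taken in $L^2(P_\theta)$. If \textup{(S)} holds and $\cA$ is not commutative, then $\cS$ has a plane of positive sectional curvature at every point.
\end{thm}

\begin{rem}
The right-hand side of \eqref{eq_otto} is the curvature of the ambient space found in \cite{Otto,Lott}, and the Gaussian case is due to Takatsu \cite{Takatsu}. The theorem says that on these planes the model has the ambient curvature, whatever its other parameters are.
\end{rem}

\begin{proof}
We first check that $\gamma_A$ is a geodesic. By (V1), its velocity at time $t$ is $\nabla\phi_t$, where $\phi_t(x)=\frac12x^\top A(I+tA)^{-1}x$. This function satisfies $\partial_t\phi_t=-\frac12|\nabla\phi_t|^2$. Hence every smooth curve $c$ in $\Theta$ satisfies
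\[
\frac{\dd}{\dd t}\E_{c(t)}[\phi_t]=\langle\nabla\phi_t,v_{\dot c}\rangle-\frac12\|\nabla\phi_t\|^2\le\frac12g_W(\dot c,\dot c),
\]
with equality for $c=\gamma_A$. Integration in $t$ shows that $\gamma_A$ minimizes energy among curves with the same endpoints.

It follows that $J(t)=\partial_s\gamma_{A+sB}(t)|_{s=0}$ is a Jacobi field with $J(0)=0$ and $J'(0)=V_B$. By the standard expansion \cite[Chapter 5, Proposition 2.7]{doCarmo},
\begin{equation}\label{eq_taylor}
|J(t)|^2=t^2|V_B|^2-\frac{t^4}{3}g_W\bigl(R(V_B,V_A)V_A,V_B\bigr)+o(t^4).
\end{equation}
On the other hand, (V1), (V2) and \eqref{eq_min} give
\[
|J(t)|^2=t^2\min_{w\in\cN_{P_\theta}}\|Bx+(I+tA)w\|^2,
\]
with the norm of $L^2(P_\theta)$. Let $w_0$ be the projection of $ABx$ onto $\cN_{P_\theta}$. Since $Bx\perp w$,
\[
\|Bx+(I+tA)w\|^2=\|Bx\|^2+2t\langle w_0,w\rangle+(1+O(t))\|w\|^2
\]
uniformly in $w$. The minimum is therefore $\|Bx\|^2-t^2\|w_0\|^2+O(t^3)$. Comparison with \eqref{eq_taylor} proves \eqref{eq_otto}. If $AB\neq BA$, then $AB$ is not symmetric, and $w_0\ne0$ by Lemma \ref{lem_support}(a).
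\end{proof}

Next, let $\cA$ be commutative and fix $\eta\in\Xi$. For nonzero $b\in\R^m$ and $a\in T_\eta\Xi$, let $K_\beta(b,a)$ be the sectional curvature at $(\alpha,\beta,\eta)$ of the plane spanned by the scale direction $b$ and the shape direction $a$. It does not depend on $\alpha$. We call these numbers, for all $\beta\in\R^m_{>0}$, the \emph{mixed curvatures over $\eta$}.

By \eqref{eq_metric}, straight segments in $(\alpha,\beta)$ with $\eta$ fixed minimize length, so they are geodesics. Varying $\eta$ shows that each $a\in T_\eta\Xi$ defines a normal Jacobi field $J$ along the line $t\mapsto\beta+tb$, with $|J|=N_a$. The Jacobi equation gives
\[
|J|\,|J|''=|J'|^2-(|J|')^2-K|b|^2|J|^2,
\]
where $K$ is the mixed curvature. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_jacobi}
\partial_b^2N_a(\beta)\ge-K_\beta(b,a)\,|b|^2N_a(\beta).
\end{equation}
The slice on which $\eta$ is fixed is totally geodesic, so its normal space $T_\eta\Xi$ is parallel along these lines. In particular, equality holds in \eqref{eq_jacobi} when $\dim\Xi=1$.

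\begin{thm}\label{thm_positive}
Let $\cA$ be commutative, assume \textup{(S)}, and let $\eta\in\Xi$.
\begin{itemize}
\item[(a)] If the shapes are separate at $\eta$ and no mixed curvature over $\eta$ is positive, then $T_\eta\Xi=T_1\oplus\dots\oplus T_m$.
\item[(b)] If $a\in T_\eta\Xi$ is a dependence direction, then
\begin{equation}\label{eq_three}
\sup_{\beta,b}\ |\beta|^2K_\beta(b,a)\ge3 .
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $a\neq0$ move no margin other than the $i$th. By \eqref{eq_jacobi}, $N_a$ is convex on the open orthant, and by continuity on the closed one. Being homogeneous, it is subadditive. Hence \eqref{eq_vertex} gives
\[
\|v_a\|=N_a(\one)\le\sum_jN_a(e_j)=\|v_a^{(i)}\|.
\]
Since $v_a^{(i)}$ is an orthogonal projection of $v_a$, the two fields are equal, and $a\in T_i$. Such vectors span $T_\eta\Xi$.

(b) For $Q\subset\{1,\dots,m\}$, write $\one_Q=\sum_{j\in Q}e_j$. Since $N_a(\one)>0$, there is a minimal $Q$ with $N_a(\one_Q)>0$. By \eqref{eq_vertex}, $Q$ has at least two elements. Choose $i\in Q$ and put
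\[
p_1=e_i,\qquad p_2=\one_{Q\setminus\{i\}}/|\one_{Q\setminus\{i\}}|.
\]
These vectors are orthonormal. By the minimality of $Q$ and the monotonicity of $N_a$,
\begin{equation}\label{eq_ends}
N_a(p_1)=N_a(p_2)=0,\qquad N_a(p_1+p_2)>0 .
\end{equation}

Suppose that \eqref{eq_three} fails. Then $|\beta|^2K_\beta(b,a)\le\omega^2-1$ for all $\beta$ and $b$, with some $\omega\in[1,2)$. We use a Sturm comparison. Let $c(t)$, $|t|\le t_0\le\pi/4$, be a unit speed great circle arc on the unit sphere of $\R^m$, contained in the open orthant. Put $n=N_a\circ c$. Since $c''=-c$ and $N_a$ is homogeneous of degree one, \eqref{eq_jacobi} gives
\[
n''=\partial_{c'}^2N_a-n\ge-\omega^2n .
\]
On the arc we have $\cos\omega t\ge\cos(\omega\pi/4)>0$. The function $y=n/\cos\omega t$ satisfies
\[
(y'\cos^2\omega t)'=(n''+\omega^2n)\cos\omega t\ge0 ,
\]
so it attains its maximum at an endpoint. Therefore
\[
n(0)\le\frac{\max\{n(-t_0),n(t_0)\}}{\cos(\omega\pi/4)} .
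\]
Apply this to the arc joining the normalizations of $p_1+\varepsilon\one$ and $p_2+\varepsilon\one$, and let $\varepsilon\downarrow0$. By the continuity of $N_a$ on the closed orthant, we obtain $N_a((p_1+p_2)/\sqrt2)=0$. This contradicts \eqref{eq_ends}.
\end{proof}

\begin{ex}[Sharpness of the constant]\label{ex_gauss}
Consider the bivariate Gaussian model with diagonal scatter space. Its shape parameter is the correlation $\rho$, and $\partial/\partial\rho$ is a dependence direction. The linear field
\[
u(x)=\frac{\bigl(\beta_2^2(x_2-\rho x_1),\ \beta_1^2(x_1-\rho x_2)\bigr)}{|\beta|^2(1-\rho^2)}
\]
leaves the variances fixed and changes the covariance at unit rate, so it is a velocity. Since $D_\beta^2u$ is a gradient, $u$ attains the infimum in \eqref{eq_N}. Hence
\[
G_\beta=\frac{\beta_1^2\beta_2^2}{|\beta|^2}\,\frac{\dd\rho^2}{1-\rho^2}.
\]
With $\beta=r(\cos t,\sin t)$ and $\rho=\cos s$, we get
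\[
g_W=|\dd\alpha|^2+\dd r^2+r^2\bigl(\dd t^2+\tfrac14\sin^2(2t)\,\dd s^2\bigr).
\]
This is the product of $\R^2$ and a cone over a surface of curvature $4$; compare \cite{Takatsu}. At every point the largest sectional curvature is $3/r^2=3/\tr\Sigma$. Thus the constant in \eqref{eq_three} cannot be increased.
\end{ex}

Shared shapes produce curvature of the opposite sign. The proof uses the Riccati equation for the Hessian of a distance function, a standard tool of comparison geometry \cite{EH}.

\begin{thm}\label{thm_negative}
Let $\cA$ be commutative and assume \textup{(S)}. If the shapes are shared at $\eta$ and \textup{(KR)} holds at $\eta$, then some mixed curvature over $\eta$ is negative.
\end{thm}

\begin{proof}
We assume that all mixed curvatures over $\eta$ are nonnegative and show that the shapes are separate. Fix $i$, and let $k$ be the rank of the linear map $a\mapsto v_a^{(i)}$. The main step is to prove that $\dim T_i\ge k$, for which we may assume $k\ge1$.

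Consider the geodesic with $\beta_i=t\in(0,\infty)$ and $\beta_j=1$ for $j\neq i$, and write $G_t$ for $G_\beta$ along it. Let $L_ta$ be the covariant derivative of the Jacobi field defined by $a\in T_\eta\Xi$. The operator $L_t$ is the restriction of $\Hess\beta_i$ to the parallel subspace $T_\eta\Xi$, so it is self-adjoint for $G_t$. It satisfies
\[
G_t(L_ta,a)=\tfrac12\partial_tG_t(a,a),\qquad L_t'+L_t^2+R_t=0,
\]
where $R_t=R(\,\cdot\,,\partial_{\beta_i})\partial_{\beta_i}$. By assumption $R_t$ is positive semidefinite. Put $Y_t=t\,\mathrm{id}-t^2L_t$. Then
\[
Y_t'=(\mathrm{id}-tL_t)^2+t^2R_t\ge0 .
\]
In a parallel orthonormal frame, $Y_t$ is thus a nondecreasing family of symmetric matrices. Its ordered eigenvalues are nondecreasing in $t$.

Now fix $t$ and $a$, and let $u$ attain the infimum in \eqref{eq_N}. For all $s>0$,
\[
G_s(a,a)\le s^2\|u_i\|^2+\sum_{j\ne i}\|u_j\|^2,
\]
with equality at $s=t$. Hence $\partial_tG_t(a,a)=2t\|u_i\|^2$, and
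\begin{equation}\label{eq_Y}
G_t(Y_ta,a)=t\sum_{j\neq i}\|u_j\|^2\ge0 .
\end{equation}
Fix a norm $|\cdot|$ on $T_\eta\Xi$. Applying (KR) to a basis and extending linearly, we find a constant $C$ such that
\[
G_t(a,a)\le t^2\|v_a^{(i)}\|^2+C|a|^2\qquad\text{for all $t$ and $a$}.
\]
Together with \eqref{eq_lower}, this bounds the sum in \eqref{eq_Y} by $C|a|^2$. On a $k$-dimensional complement of the kernel of $a\mapsto v_a^{(i)}$, inequality \eqref{eq_lower} also gives $G_t(a,a)\ge ct^2|a|^2$ with $c>0$. By the min-max principle, the $k$th smallest eigenvalue of $Y_t$ is at most $C/(ct)$. It is also nonnegative and nondecreasing, so it is zero for every $t$.

In particular, $\ker Y_1$ has dimension at least $k$. At $t=1$ the minimizer $u$ is $v_a$. For $a\in\ker Y_1$, formula \eqref{eq_Y} shows that $v_a$ takes values in $E_i$, so $a\in T_i$ by Lemma \ref{lem_support}(b). This proves $\dim T_i\ge k$.

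The map $a\mapsto v_a^{(i)}$ is injective on $T_i$, so it maps $T_i$ onto its whole range. Given $a\in T_\eta\Xi$, we may therefore choose $a_i\in T_i$ with $v_{a_i}=v_a^{(i)}$ for each $i$. Then $a_i$ moves at most the $i$th margin, and $a-\sum_ia_i$ moves none. Hence the shapes are separate at $\eta$.
\end{proof}

We now come to the main theorem. Let $\Sph^k$ denote the unit sphere in $\R^{k+1}$.

\begin{thm}\label{thm_flat}
Let $\cS$ be a location-scatter-shape model on $\R^d$ satisfying \textup{(S)}. If $\cA$ is commutative, assume \textup{(KR)} at those $\eta$, if any, at which the shapes are shared. Then $\cS$ is flat if and only if both of the following hold.
\begin{itemize}
\item[(i)] The scatter space $\cA$ is commutative.
\item[(ii)] Every point of $(\Xi,G_\one)$ has a neighborhood isometric to an open subset of $\Sph^{k_1}\times\dots\times\Sph^{k_m}$, with $k_i\ge0$, by an isometry that carries $T_i$ to the tangent space of the $i$th factor at each point.
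\end{itemize}
Conditions \textup{(S)} and \textup{(KR)} are not needed for sufficiency. If $\cA=\R I$, they are not needed for necessity either.
\end{thm}

\begin{proof}
We first note that
\begin{equation}\label{eq_split}
T_\eta\Xi=T_1\oplus\dots\oplus T_m\quad\Longrightarrow\quad G_\beta=\sum_i\beta_i^2h_i .
\end{equation}
Indeed, in this case $v_a=\sum_iv_a^{(i)}$ for every $a$. Taking $u=v_a$ in \eqref{eq_N} gives one inequality, and \eqref{eq_lower} gives the other.

Suppose that (i) and (ii) hold. By \eqref{eq_split}, $h_i$ is the round metric of the $i$th factor, and
\[
g_W=|\dd\alpha|^2+\sum_i\bigl(\dd\beta_i^2+\beta_i^2h_i\bigr).
\]
The $i$th summand is the Euclidean metric of $\R^{k_i+1}$ in polar coordinates. Hence $\cS$ is flat.

Conversely, let $\cS$ be flat. Theorem \ref{thm_scatter} gives (i). By Theorem \ref{thm_negative} the shapes are separate everywhere, and by Theorem \ref{thm_positive}(a) we have $T_\eta\Xi=\bigoplus_iT_i$ for every $\eta$. If $\cA=\R I$, these conclusions hold trivially, because $m=1$ and $\cG_P^1=\cG_P$.

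We work on the factor $\R^m_{>0}\times\Xi$. By \eqref{eq_split} its metric is $g=|\dd\beta|^2+\sum_j\beta_j^2h_j$, and it is flat. The function $F_i=\beta_i^2/2$ has gradient $\beta_i\partial_{\beta_i}$. Its Hessian is half the Lie derivative of $g$ along this gradient, namely
\[
\Hess F_i=\dd\beta_i^2+\beta_i^2h_i .
\]
As an operator, this is the orthogonal projection $H_i$ onto $\R\partial_{\beta_i}\oplus T_i$. These projections are mutually orthogonal and sum to the identity.

Take Euclidean coordinates $y$ on a connected neighborhood of $(\one,\eta)$, and let $C$ be the symmetric tensor of third derivatives of $F_i$. Differentiating $H_i^2=H_i$ gives
\[
C(w_1,w_2,w_3)=C(w_1,H_iw_2,w_3)+C(w_1,w_2,H_iw_3).
\]
Thus $C$ vanishes when two of its arguments lie in the range of $H_i$, and also when two lie in the kernel. Among three vectors taken from the range and the kernel, two are of the same kind. Hence $C=0$, and $H_i$ is a constant matrix.

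Put $y_i=H_iy$. Then $\nabla F_i-y_i$ is a constant vector in the range of $H_i$. After a translation of $y$, we have $\nabla F_i=y_i$ for all $i$. Consequently $\beta_i=|\nabla F_i|=|y_i|$. The shape manifold $\{\beta=\one\}$ is therefore locally the product of the unit spheres $\{|y_i|=1\}$. The tangent space of the $i$th factor is the intersection of $T_\eta\Xi$ with the range of $H_i$, which is $T_i$. This proves (ii).
\end{proof}

Every one-dimensional Riemannian manifold is locally isometric to $\Sph^1$. The case of scalar scatter therefore reads as follows. Applied to $\cS_f$, it gives \cite[Theorem 3]{FNM}.

\begin{cor}\label{cor_scalar}
A location-scatter-shape model on $\R^d$ with $\cA=\R I$ is flat if and only if its shape manifold has dimension at most one or has constant curvature one.
\end{cor}

This case reflects the cone structure described in \cite{TY}. For diagonal scatter, we obtain a converse to the fixed-copula construction.

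\begin{cor}\label{cor_copula}
For the model \eqref{eq_copula}, the following are equivalent.
\begin{itemize}
\item[(a)] The model is flat.
\item[(b)] The model is regular and has nonpositive sectional curvature.
\item[(c)] The copula is constant, that is, $\ell=0$ and the law of $Z$ does not depend on $\xi$.
\end{itemize}
If the model is regular and $\ell\ge1$, then \eqref{eq_three} holds over every $(\xi,\lambda)$ with $a=\partial/\partial\lambda_1$. In particular, the logistic model is not flat in any dimension $d\ge2$.
\end{cor}

\begin{proof}
Assume (c). Then $X$ is a smooth function of the parameters in mean square, and $\partial_aX_i$ is a function of $X_i$. The velocity given by (V1) thus lies in $\bigoplus_i\cG^i_{P_\theta}$ and equals $v_a$. By Section \ref{sec_lss}, the model is regular, $T_i=\R\,\partial/\partial\xi_i$, and $G_\one=\sum_i\psi_{f_i}(\xi_i)\,\dd\xi_i^2$. Theorem \ref{thm_flat} gives (a), and (a) clearly implies (b).

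Whenever the model is regular, $(\xi,\lambda)$ are coordinates on $\Xi$. The vector $\partial/\partial\xi_i$ moves only the $i$th margin, and each $\partial/\partial\lambda_j$ is a dependence direction. So the shapes are separate, and Theorem \ref{thm_positive}(b) gives the assertion about $\ell\ge1$.

Now assume (b). Then $\ell=0$, and Theorem \ref{thm_positive}(a) gives $v_a=\sum_iv_a^{(i)}$ for every $a$ tangent to $\Xi$. Let $z\mapsto x(z;\theta)$ be the map in \eqref{eq_copula}, and let $z(x;\theta)$ be its inverse. A one-dimensional margin has only one velocity, so (V1) gives
\[
v_a(x(z;\theta))=\partial_ax(z;\theta).
\]
For $\chi\in C_c^\infty(\R^d)$, put $\phi_\theta(x)=\chi(z(x;\theta))$, extended by zero. This function is smooth in $(x,\theta)$, and its support stays in a compact set when $\theta$ does. Differentiating $\phi_\theta(x(z;\theta))=\chi(z)$ gives $\partial_a\phi_\theta+\nabla\phi_\theta\cdot v_a=0$ almost surely. Hence
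\[
\partial_a\bigl(\E_\theta[\phi_\theta]\bigr)=\E_\theta[\partial_a\phi_\theta]+\langle\nabla\phi_\theta,v_a\rangle=0 .
\]
Since $\E_\theta[\phi_\theta]=\int\chi f_\xi\,\dd z$ and $U$ is connected, (c) follows.
\end{proof}

\begin{rem}
We have not verified that the information matrix of the logistic model, or of the Pareto model below, is smooth in the shape parameters. The conclusion that it is not a flat Riemannian metric does not depend on this, since a flat model is regular.
\end{rem}

The next three examples illustrate the roles of shared shapes, of the spheres and of the support condition.

\begin{ex}[A common tail index]\label{ex_shared}
In \eqref{eq_copula}, let $d\ge2$, fix the copula, take $f_1=\dots=f_d=f$, and impose $\xi_1=\dots=\xi_d=\xi$. Then $G_\beta=|\beta|^2\psi_f(\xi)\,\dd\xi^2$. The equality case of \eqref{eq_jacobi} gives
\[
K_\beta(b,\partial_\xi)=-1/\tr\Sigma\qquad\text{for }b\perp\beta .
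\]
By Theorem \ref{thm_negative}, letting the copula vary with $\xi$ cannot restore flatness as long as (KR) holds. For instance, take the bivariate Pareto distribution \cite{Mardia} with survival function $(1+\xi x_1+\xi x_2)^{-1/\xi}$ on the positive quadrant, $0<\xi<1/2$, and add a location and a scale to each coordinate. With independent standard exponential variables $Z_1$ and $Z_2$, it is represented by
\[
X_1=q(Z_1,\xi),\qquad X_2=e^{\xi Z_1}q\bigl(Z_2/(1+\xi),\xi\bigr).
\]
This representation is smooth in mean square, and $\partial_\xi X_1$ is a function of $X_1$. Both properties survive standardization, so (KR) holds by (V1) and symmetry. Since $\partial_\xi$ moves both margins, this five-parameter model is not flat.
\end{ex}

\begin{ex}[Two shape parameters on the line]
Let $f$ be as in Section \ref{sec_lss}, and consider
\[
X=\mu+\sigma_1q(Z,\xi_1)+\sigma_2q(Z,\xi_2),\qquad Z\sim f,
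\]
with $\sigma_1,\sigma_2>0$ and nonzero admissible $\xi_1<\xi_2$. For exponential $Z$, these are Wakeby distributions \cite{HW}. We show that the curvature vanishes nowhere, so the condition in Corollary \ref{cor_scalar} is a real restriction.

The metric is induced by the immersion $\theta\mapsto X$ into $L^2(f)$. Its tangent space is spanned by the five functions $1$, $e^{\xi_jz}$ and $ze^{\xi_jz}$, $j=1,2$. Let $n_j$ be the normal component of $z^2e^{\xi_jz}$. Since $\partial_{\xi_1}\partial_{\xi_2}X=0$, the Gauss equation shows that the curvature of the $(\xi_1,\xi_2)$-plane is a nonzero multiple of $\langle n_1,n_2\rangle$. Let $\Delta_j(z_1,\dots,z_6)$ be the determinant of the values of the five functions and $z^2e^{\xi_jz}$ at six points. By the Schur complement formula and the integral form of the Cauchy--Binet formula, $\langle n_1,n_2\rangle$ is a positive multiple of
\[
\int_{z_1<\dots<z_6}\Delta_1\Delta_2\prod_{l=1}^6f(z_l)\,\dd z .
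\]
By Rolle's theorem, a nontrivial combination of either set of six functions has at most five real zeros. Hence $\Delta_1\Delta_2$ has a constant nonzero sign on the domain of integration, and the integral is not zero.
\end{ex}

\begin{ex}[Disconnected support]\label{ex_boxes}
Let $Z$ be uniform on $(-1,1)^2$, and let $\varepsilon$ be an independent fair sign. Consider $X=\mu+D_\sigma Z+\varepsilon\delta$, where $\delta\in\R^2$ and $\delta_1>\sigma_1$, with diagonal scatter space. The support consists of two disjoint closed rectangles. On each of them $\partial_aX$ is the gradient of a quadratic function of $X$, so it defines a field in $\cG_{P_\theta}$. Therefore
\[
g_W=|\dd\mu|^2+\tfrac13|\dd\sigma|^2+|\dd\delta|^2,
\]
which is flat. However, $\partial/\partial\delta_2$ is a dependence direction at $\delta_2=0$. Thus (S) cannot be omitted from Theorem \ref{thm_positive}.
\end{ex}

We close with the extrinsic geometry of the flat copula models. The argument of \cite[Proposition 4]{FNM} applies to each coordinate.

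\begin{prop}
Suppose that the model \eqref{eq_copula} is flat. The displacement interpolation between $P_\theta$ and $P_{\theta'}$ stays in the model if and only if $\xi=\xi'$. In particular, the model is not totally geodesic in $\cP_2(\R^d)$.
\end{prop}

\begin{proof}
By Corollary \ref{cor_copula}, we can construct $X_\theta$ and $X_{\theta'}$ from the same $Z$. This coupling is monotone in each coordinate, so it minimizes each term of the quadratic cost and is optimal \cite{CRT}. The optimal coupling is unique because $P_\theta$ has a density \cite[Theorem 2.12]{Villani}. The interpolation is thus the law of $(1-t)X_\theta+tX_{\theta'}$, which lies in the model if $\xi=\xi'$.

Conversely, suppose that it equals $P_{\theta''}$ for some $t\in(0,1)$. Two increasing analytic functions of $Z_i$ with the same law coincide. Differentiating them gives
\[
(1-t)\sigma_ie^{\xi_iz}+t\sigma_i'e^{\xi_i'z}=\sigma_i''e^{\xi_i''z}\qquad(z\in\R),
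\]
which forces $\xi_i=\xi_i'$.
\end{proof}

\section{Discussion}\label{sec_disc}

Theorem \ref{thm_flat} shows how far the flatness of location-scale-shape models extends. With one scale and one shape parameter it holds in every dimension, regardless of how the shape enters. With several scales it holds, under our assumptions, only when the model is locally a Riemannian product over its margins. Full scatter matrices, dependence parameters and common tail indices each destroy it. Among bivariate models with diagonal scatter that satisfy (S) and have a dependence parameter, none has a smaller supremum of $K\tr\Sigma$ than the Gaussian model.

One case is not settled. We do not know whether (KR) can be removed from Theorem \ref{thm_flat}. By Theorem \ref{thm_positive}, a counterexample satisfying (S) would have no dependence direction, and would have shared shapes at a point where (KR) fails. The question does not affect Corollaries \ref{cor_scalar} and \ref{cor_copula}. It would also be interesting to determine all models that attain equality in \eqref{eq_three}.

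On the statistical side, Corollary \ref{cor_copula} shows that once a dependence parameter is estimated, the model cannot be covered by charts in which the Wasserstein information matrix is constant. Whether the bound \eqref{eq_three} has consequences for estimators based on Wasserstein score functions is a natural question for further study.

\appendix

\section{Proof of Proposition \ref{prop_coord}}

We first show that every $D_\beta$ acts on $\Theta$, although it need not belong to $\cA$. Choose $A\in\cA_+$ whose eigenvalues $c_1,\dots,c_m$ on $E_1,\dots,E_m$ are distinct. This is possible because each equation $c_i=c_j$, $i\ne j$, defines a proper subspace of $\cA$. For $\tau\in\R^m_{>0}$, write
\[
\prod_{j=1}^m(A+\tau_jI)=D_{\beta(\tau)},\qquad\text{so that}\qquad\frac{\partial\log\beta_i}{\partial\tau_j}=\frac1{c_i+\tau_j}.
\]
This Cauchy matrix is invertible at any $\tau^0$ with distinct entries. Hence, for $\beta$ near $\one$, we have $D_\beta=D_{\beta(\tau)}D_{\beta(\tau^0)}^{-1}$, where $\tau$ is a smooth function of $\beta$. For such $\beta$, the matrix $D_\beta$ acts on $\Theta$ by a diffeomorphism, smoothly in $(\beta,\theta)$. The same follows for all $\beta$ from $D_\beta=(D_{\beta^{1/n}})^n$ with $n$ large. Since the parametrization is injective, we obtain a smooth action on $\Theta$ of the group of maps $x\mapsto\alpha+D_\beta x$.

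The generators of this action are smooth vector fields on $\Theta$. Their velocities are the gradients of the linear functions of $x$ and of the functions $|x_i|^2/2$. By \eqref{eq_vel}, the generators are the $g_W$-gradients of the expectations of these functions. These expectations thus have smooth differentials and are smooth. Moreover $\beta_i>0$, because $P_\theta$ has a density. So $\theta\mapsto(\alpha,\beta)$ is smooth. It is equivariant and the group is transitive on $\R^d\times\R^m_{>0}$, so it is a submersion and $\Xi$ is a submanifold. The map in the proposition is smooth, and standardization provides its smooth inverse. \qed

\section{Proof of Lemma \ref{lem_support}}

Let $\Omega$ be the convex open set in (S), and let $w\in\cG_P$. The density is bounded below on compact subsets of $\Omega$, so $w$ is a limit of gradients in $L^2_{\mathrm{loc}}(\Omega)$. In orthonormal coordinates, its scalar components $w^1,\dots,w^d$ therefore satisfy
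\begin{equation}\label{eq_curl}
\partial_kw^l=\partial_lw^k
\end{equation}
as distributions on $\Omega$. This proves (a).

For (b), suppose that $w$ takes values in $E_i$. There is nothing to prove if $E_i=\R^d$. Otherwise, choose coordinates adapted to $E_i$. If the $k$th axis is orthogonal to $E_i$, then $w^k=0$, and \eqref{eq_curl} gives $\partial_kw=0$. The slices of $\Omega$ on which $x_i$ is constant are convex, hence connected. It follows that $w(x)=\bar w(x_i)$ almost everywhere, where $\bar w$ is square integrable for the $i$th margin $P_i$.

If $\dim E_i=1$, then $\bar w\in L^2(P_i)=\cG_{P_i}$, and so $w\in\cG_P^i$.

If $1<\dim E_i<d$, then by (S) the set $\Omega$ projects onto $E_i$, and the density of $P_i$ is locally bounded above and below. By \eqref{eq_curl}, $\bar w=\nabla\phi$ for some $\phi\in H^1_{\mathrm{loc}}(E_i)$. We approximate $\nabla\phi$ in $L^2(P_i)$ in three steps. Truncating $\phi$ at the levels $\pm n$ reduces the problem to bounded $\phi$, by dominated convergence. Multiplying by $\chi(x_i/n)$, where $\chi\in C_c^\infty(E_i)$ equals one near the origin, then reduces it to compactly supported $\phi$. Finally, mollification gives convergence of the gradients in $L^2(P_i)$, because the density is locally bounded. Hence $w\in\cG_P^i$. \qed

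\end{document}
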